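# CERTIFYING ROBUSTNESS IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A level-α sequential test of a smoothing certificate needs at least $\log(1/\alpha)/\kappa$ model evaluations on average, where $\kappa$ is the relative entropy from the score law to the null. A bettor who knows the score law essentially attains this cost. We determine what not knowing it costs. Our main tool is an inequality for the capital of the best bet in hindsight. For any class of bets, it yields an anytime-valid threshold with leading constant arbitrarily close to one, plus a Rademacher complexity. For the infinite-dimensional Gaussian CDF certificate, we bound this complexity independently of the sample size, the radius and the score law. One grid-free test therefore certifies every certifiable input in $\{(1+\varepsilon)(\log\frac1\alpha+\log\log\frac4\kappa)+C_\varepsilon\}/\kappa$ expected evaluations, as if it were testing a coin. We also find the price of estimating the law first. A relative-entropy analogue of the Dvoretzky–Kiefer–Wolfowitz inequality serves all monotone certificates at once. At fixed α it costs about $\frac12\log(1/\kappa)/\kappa$ on convex ones, and no confidence sequence can improve the constant $\frac12$.

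## 1 INTRODUCTION

Randomized smoothing certifies a prediction through a functional of the law of a noisy score. The functional can use the mean (NP; Cohen et al., 2019), the mean and variance (VC; Schuchardt et al., 2023), or the whole distribution function (CDF; Kumar et al., 2020). Each observation of the score costs one forward pass.

Anonymous (2027) tests these certificates by betting on a *witness*, a payoff that is fair or unfavorable whenever the certificate fails. In experiments, witnesses fitted by reverse information projection (RIPr) beat *plug-ins*, which substitute a confidence sequence into the certificate. For VC and CDF, however, that work bounds the stopping time only for a witness built from the true law. Its § B.4 leaves open the cost of fitting the witness and the theoretical comparison with plug-ins.

Both gaps matter most for the CDF certificate, whose best witness is an unknown function. On a $K$-cell grid, the standard mixture pays about $\frac K2\log t$ nats to learn it, against the seven nats needed to certify at $\alpha=10^{-3}$. The richest certificate might therefore be intrinsically more expensive to test.

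We show that it is not. We fit the witness on the same scores that we use to evaluate it, and bound the resulting optimism. There are three contributions.

(i) *Betting in hindsight.* We bound the optimism for an arbitrary class of witnesses on an arbitrary sample space, losing an arbitrarily small fraction of the exponent (§ 4). The bound needs no covering numbers and no uniform bound on the bets.

(ii) *Instance-optimal certification.* We attain the cost stated in the abstract for NP, VC and CDF. The constant $C_\varepsilon$ is the same for all score laws, radii, grids and levels (§ 5). The test also yields an anytime-valid certified radius.

(iii) *The price of a plug-in.* One confidence sequence serves every monotone certificate, with $\frac12\log(1/\kappa)$ in place of the iterated logarithm at fixed α. A matching lower bound shows that direct tests can beat any general-purpose plug-in by an unbounded factor (§ 6).

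## 2 Related work

**Sequential certification.** Voráček (2024) applies confidence sequences to hard labels. Anonymous (2027) introduces the VC and CDF witnesses, and our CDF class extends their tangent construction to continuous scores. Arnold et al. (2026) bet against stochastic dominance.

**Optimal stopping cost.** The rate $\kappa$ is attainable asymptotically for broad classes of nulls (Agrawal & Ramdas, 2025; Ram & Ramdas, 2026). Such limits fix the alternative, so they do not control the cost of learning it at a given α. The sharp finite-sample results that we know concern finite-dimensional bets. These include bounded means (Orabona & Jun, 2024; Orabona, 2026; Ming et al., 2026) and conditional value at risk (Agrawal et al., 2021). Our statistic is the empirical likelihood ratio (Owen, 2001). What is new is its finite-sample calibration for infinite-dimensional classes.

**Suprema of likelihood ratios.** Wong & Shen (1995) use bracketing entropy and lose a constant factor in the exponent. Grünwald & Mehta (2019) relate maximized likelihoods to Rademacher complexity through Talagrand's inequality, with an additional variance term. Theorem 3 has no such term. It is a Poisson counterpart of the Gaussian inequality of Vitale (1996), whose meaning for coding is developed by Mourtada (2023). The idea of differentiating a compensated supremum comes from Klein & Rio (2005), and offset complexities from Liang et al. (2015). Groeneboom & Pyke (1983) found the $\log n$ scale for convex-minorant statistics, and Theorem 7 rests on a representation like theirs.

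## 3 Certificates and the oracle cost

Scores $X_1,X_2,\ldots\in[0,1]$ are i.i.d., with empirical law $\widehat P_t$. We write $Pf=\int f\,dP$ and $L=\log(1/\alpha)$. Fix a normalized radius $\rho>0$ and a threshold $\tau\in[1/2,1)$, and put $T(p)=\Phi(\Phi^{-1}(p)+\rho)$. For a law with mean $M_P$, variance $V_P$ and distribution function $F_P$,

$$\mathrm{Cert}_{\rm NP}=T^{-1}(M_P),\qquad \mathrm{Cert}_{\rm VC}=M_P-\sqrt{(e^{\rho^2}-1)V_P},\qquad \mathrm{Cert}_{\rm CDF}=1-\int_0^1T(F_P(s))\,ds .$$

The discretized CDF certificate is $\mathrm{Cert}_{\rm CDF}$ of the score rounded down to the grid, so our results cover every grid.

Each null $H=\{P:\mathrm{Cert}(P)\le\tau\}$ is convex and weakly closed. A *witness* for $H$ is a bounded function $u\ge-1$ with $Pu\le0$ for all $P\in H$. The stake is absorbed into $u$. Each certificate is at most the mean, so $\frac12\delta_0+\frac12\delta_x\in H$ for every $x$. All witnesses for these nulls therefore satisfy $|u|\le1$.

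Let $\kappa_H(Q)=\inf_{P\in H}\mathrm{KL}(Q\|P)$. A stopping time $N$ has *level α* if $\mathbb P_P(N<\infty)\le\alpha$ for all $P\in H$. By the change-of-measure bound of Wald (1947), every such $N$ satisfies

$$\mathbb E_QN\ge L/\kappa_H(Q)\qquad(Q\notin H).\tag{1}$$

An additional term of order $\kappa^{-1}\log\log(1/\kappa)$ is unavoidable along some alternatives with $\kappa\to0$, even for hard labels (Farrell, 1964).

We record two standard facts. The first is a form of RIPr duality (Larsson et al., 2025), proved in § A.1.

**Proposition 1 (Duality).** *Let $\mathcal C$ be a convex cone of continuous functions on $[0,1]$, and suppose that $H=\{P:Pu\le0\text{ for all }u\in\mathcal C\}$ is nonempty. Put $\mathcal U=\{u\in\mathcal C:u\ge-1\}$. Then $\kappa_H(Q)=\sup_{u\in\mathcal U}Q\log(1+u)$ for every $Q$.*

**Proposition 2 (Stopping cost).** *Let $c\ge0$ be concave and nondecreasing on $[1,\infty)$. Let $|u|\le1$ and $g=Q\log(1+u)>0$. Suppose that a stopping time $N\ge1$ satisfies $\sum_{i\le t}\log(1+u(X_i))<c(t)$ for $1\le t<N$. Then $\mathbb E_QN\le\sup\{t\ge1:gt\le c(t)+\log2\}$.*

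*Proof.* Each increment is at most $\log 2$. Wald's identity and Jensen's inequality give $g\,\mathbb E(N\wedge m)\le c(\mathbb E(N\wedge m))+\log2$. Let $m\to\infty$. □

## 4 Betting in hindsight

In this section the sample space is arbitrary. The first theorem bounds an exponential moment of the best log-capital by a first moment of a linear process.

**Theorem 3 (Hindsight inequality).** *Let $\eta$ be a Poisson process with finite intensity measure $\nu$. Let $\mathcal U$ be a finite class of bounded measurable functions $u\ge-1$, with real offsets $c_u$. For $\lambda\in(0,1)$ and $\omega=\lambda/(1-\lambda)$,*

$$\log\mathbb E\exp\max_{u}\big\{\eta\log(1+\lambda u)-\lambda\,\nu u-\omega c_u\big\}\;\le\;\omega\,\mathbb E\max_u\big\{(\eta-\nu)u-c_u\big\}.$$

*Proof.* Let $Z(\eta)$ be the maximum on the left, $u_\eta$ its first maximizer, and $c=c_{u_\eta}$. Put $\Lambda(\lambda)=\log\mathbb Ee^Z$ and $\langle Y\rangle=\mathbb E[Ye^Z]/\mathbb Ee^Z$.

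On compact subsets of $[0,1)$, $Z$ is Lipschitz in $\lambda$ with constant $O(1+\eta1)$. Thus all expectations below are finite and $\Lambda$ is locally Lipschitz. By Fubini's theorem, for almost every $\lambda$ the derivative of $Z$ exists almost surely, and it then equals that of the maximizing branch.

Define
$$r(x)=1+\lambda u_\eta(x),\qquad R(x)=e^{Z(\eta+\delta_x)-Z(\eta)},\qquad r_+(x)=1+\lambda u_{\eta+\delta_x}(x).$$
Evaluating each of the two maxima at the other's maximizer gives $1-\lambda\le r\le R\le r_+$.

The Mecke formula states that $\mathbb E\int h(x,\eta)\,\eta(dx)=\mathbb E\int h(x,\eta+\delta_x)\,\nu(dx)$ (Last & Penrose, 2017). It gives $\langle\eta\,\phi(r)\rangle=\langle\nu(R\,\phi(r_+))\rangle$ for continuous $\phi$. Taking $\phi(r)=1-1/r$ and then $\phi=\log$ yields

$$\lambda\Lambda'=\langle\nu(1-R/r_++R-r)\rangle-\lambda\omega'\langle c\rangle,\qquad \langle Z\rangle=\langle\nu(R\log r_+-r+1)\rangle-\omega\langle c\rangle.\tag{2}$$

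The modified logarithmic Sobolev inequality of Wu (2000) states that $\langle Z\rangle-\Lambda\le\langle\nu(R\log R-R+1)\rangle$. Hence

$$\Lambda\ge\langle\nu(R\log(r_+/R)+R-r)\rangle-\omega\langle c\rangle.\tag{3}$$

We compare (2) and (3) term by term:
$$(1-\lambda)(1-R/r_+)\le R\log(r_+/R),\qquad(1-\lambda)(R-r)\le R-r,\qquad(1-\lambda)\lambda\omega'=\omega .$$
It follows that $\lambda(1-\lambda)\Lambda'\le\Lambda$ almost everywhere, so $\Lambda/\omega$ is nonincreasing. By dominated convergence, its limit as $\lambda\downarrow0$ is $\mathbb E\max_u\{(\eta-\nu)u-c_u\}$. □

**Complexity.** Let $\mathcal U\ni0$ be a class of witnesses for a law $P$, separable in the uniform norm. Let $\zeta=\eta-\eta'$ be the difference of two independent Poisson processes of intensity $nP$. Thus $\zeta u$ is a Rademacher sum over a Poisson number of draws. Define

$$S_t=\sup_{u\in\mathcal U}\sum_{i\le t}\log(1+u(X_i)),\qquad W(u)=P\min(u^2,|u|)-Pu,$$

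$$d_n(\delta)=\mathbb E\sup_{u\in\mathcal U}\{\zeta u-\delta nW(u)\}.$$

**Theorem 4 (Anytime validity in hindsight).** *Let $\varepsilon\in(0,1/2]$ and $\delta=\varepsilon^2/4096$. Suppose that $d_n(\delta)\le d(t)$ for all integers $1\le n\le8t$. Then, with $P$-probability at least $1-\alpha$, every $t\ge1$ satisfies*

$$(1-\varepsilon)^3S_t<L+(1+\varepsilon)\log\log_2(2t)+\log(4/\varepsilon)+2d(t)/\varepsilon .$$

The proof is in § A.2. On every path, $S_t$ dominates the log-capital of each fixed witness, including the oracle's. The price of fitting is thus confined to the threshold.

**Finitely many moments.** Suppose that $|u|\le1$ on $\mathcal U$ and that $\mathcal U$ spans a $D$-dimensional subspace of $L^2(P)$, with orthonormal basis $(\phi_j)$. Completing the square gives

$$d_n(\delta)\le\sum_j\frac{\mathbb E(\zeta\phi_j)^2}{4\delta n}=\frac{D}{2\delta}.\tag{4}$$

## 5 Instance-optimal certification

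**Theorem 5 (The cost of certification).** *For every $\varepsilon>0$ there are constants $C_\varepsilon,C'_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $H$ be the NP, VC or CDF null, with any $\rho>0$ and $\tau\in[1/2,1)$. For every $\alpha\in(0,1)$, the rule*

$$N=\inf\big\{t\ge1:\ t\,\kappa_H(\widehat P_t)\ge(1+\varepsilon)\big(L+\log\log_2(2t)\big)+C_\varepsilon\big\}$$

*has level α. For every $Q\notin H$, with $\kappa=\kappa_H(Q)$,*

$$\frac L\kappa\;\le\;\mathbb E_QN\;\le\;\frac{(1+2\varepsilon)\big(L+\log\log_2(2/\kappa)\big)+C'_\varepsilon}{\kappa}.$$

The CDF case rests on the following bound, proved in § B.

**Proposition 6 (CDF witnesses have bounded complexity).** *The CDF null is defined, as in Prop. 1, by a cone of nondecreasing continuous functions. For the corresponding class $\mathcal U$, every $\delta\in(0,1]$ and every $P$ with $\mathrm{Cert}_{\rm CDF}(P)=\tau$, we have $d_n(\delta)\le C(\delta)$. The constant does not depend on $n$, $P$, $\rho$ or $\tau$.*

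The idea is that sampling noise moves the certificate in two ways. Its linear effect is one-dimensional, and a single tilt undoes it. Its quadratic effect involves every quantile, but a shift of order $1/n$ in the distribution function pays for all of them.

*Proof of Theorem 5.* The NP and VC nulls are closed convex conditions on two moments, so quadratic polynomials define them. Then (4) applies with $D\le3$. For CDF we use Prop. 6. In each case Prop. 1 gives $S_t=t\kappa_H(\widehat P_t)$, and Theorem 4 with a smaller $\varepsilon$ gives level α.

For CDF this argument covers laws on the boundary. Any other null law is stochastically dominated by a boundary law of the form $(1-b)P+b\delta_1$. Since $S_t$ is nondecreasing in each score, the level bound extends to it.

For the cost, apply Prop. 2 to a witness in $\mathcal U$ with growth $g\in(0,\log 2]$, and write $y=gt$. For $y\ge1$,
$$\log\log_2(2y/g)\le\log\log_2(2/g)+\log\log_2(2y).$$
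The last term is $o(y)$, so $y\le(1+2\varepsilon)(L+\log\log_2(2/g))+C'_\varepsilon$. Let $g\uparrow\kappa$ by Prop. 1. The lower bound is (1). □

**Certified radii.** The nulls increase with $\rho$, and the threshold does not depend on $\rho$. The rejection events are therefore nested, and with probability at least $1-\alpha$ no true null is ever rejected. The supremum of the rejected radii is an anytime-valid certified radius, and it reaches each certifiable $\rho$ at the cost in Theorem 5.

**Computation.** Moving mass down to the nearest observed score, or to $0$, preserves the CDF null and cannot increase $\mathrm{KL}(\widehat P_t\|\cdot)$. The statistic is therefore the value of a convex program in at most $t+1$ masses.

## 6 The price of a plug-in

A plug-in builds one confidence sequence $(\mathcal P_t)$ for the law and rejects $H$ once $\mathcal P_t\cap H=\emptyset$. Let ${\downarrow}P$ be the set of laws stochastically dominated by $P$. Call $H$ *monotone* if $P\in H$ implies ${\downarrow}P\subseteq H$. Sublevel sets of means, quantiles and all distortion risk measures are monotone. So are the NP and CDF nulls after any increasing recalibration of the score.

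**Theorem 7 (One confidence sequence for all monotone certificates).** *Put $\ell_n=\frac12\log n+\frac52$.*

*(i) For every law $P$ on $[0,1]$, every $n\ge1$ and every $x>0$,*
$$\mathbb P_P\Big(n\,\kappa_{{\downarrow}P}(\widehat P_n)\ge\big(\sqrt x+\sqrt{\ell_n}\big)^2\Big)\le e^{-x}.$$

*(ii) For $\varepsilon>0$, let $c(t)=(1+\varepsilon)\big(\sqrt{L+2\log(2+\log_{1+\varepsilon}t)}+\sqrt{\ell_t}\big)^2$. The sets $\mathcal P_t=\{P:t\kappa_{{\downarrow}P}(\widehat P_t)<c(t)\}$ form a $(1-\alpha)$ confidence sequence.*

*(iii) Let $H$ be monotone, and let $u\le1$ be a witness for $H$ with $g=Q\log(1+u)>0$. The first time $N$ at which $\mathcal P_t\cap H=\emptyset$ satisfies*
$$\mathbb E_QN\le\frac{(1+2\varepsilon)\big(\sqrt L+\sqrt{\tfrac12\log(1/g)}\big)^2+C_\varepsilon}{g}.$$

Suppose that a monotone certificate is at most the mean and has a closed convex null. Then Prop. 1 lets us take $g\uparrow\kappa_H(Q)$ in (iii).

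Part (i) can replace the Dvoretzky–Kiefer–Wolfowitz (DKW) band (Massart, 1990) for any monotone functional. One minimizes the functional over the laws $P$ with $n\,\mathrm{KL}(\widehat P_n\|P)<(\sqrt L+\sqrt{\ell_n})^2$.

For example, take the all-ones stream with $\tau=1/2$ and $p=\Phi(-\rho)$, so that $\kappa=-\log(1-p)$. DKW needs $L/(2p^2)$ draws, which is quadratic in $1/\kappa$. At $\rho=3$ and $\alpha=10^{-3}$ this is about $1.9\times10^6$. Part (i) needs about $2.1\times10^4$, and (1) requires about $5.1\times10^3$.

The remaining logarithm cannot be removed, nor its constant reduced.

**Theorem 8 (Every plug-in pays the logarithm).** *Fix $\alpha,\varepsilon\in(0,1)$, and let $n$ be sufficiently large. For every $(1-\alpha)$ confidence sequence for laws on $[0,1]$, there are a law $Q$ and a continuous nondecreasing $u$ with $|u|\le\varepsilon$ such that, for $H=\{P:Pu\le0\}$,*

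$$g:=Q\log(1+u)\ge(1-\varepsilon)\frac{\log n}{2n},\qquad\mathbb P_Q\big(\mathcal P_t\cap H=\emptyset\text{ for some }t\le n\big)\le\alpha+\varepsilon .$$

*In particular, $n\ge(1-\varepsilon)\log(1/g)/(2g)$.*

Both theorems are proved in § C. For small $\varepsilon$, this $H$ is the NP null of the recalibrated score $T(\tau)(1+u(X))$. Theorem 5 rejects it in $O(n\log\log n/\log n)$ expected draws. At fixed α, a general-purpose plug-in therefore loses a factor of order at least $\log n/\log\log n$ on some certificate. By Theorem 7 and (1), it need not lose more than order $\log(1/\kappa)$ on any of the convex certificates above.

## 7 Conclusion

A witness can be fitted on the data that test it, at a price bounded by an offset Rademacher complexity. For the three Gaussian smoothing certificates this price is a constant, so the whole score distribution is as cheap to test as a coin at the same divergence from the null. Serving all monotone certificates from one confidence sequence costs $\frac12\log n$ nats, and that constant is sharp.

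## A PROOFS FOR THE HINDSIGHT TEST

### A.1 Proof of Prop. 1

The Donsker–Varadhan inequality gives $Q\log(1+u)\le\mathrm{KL}(Q\|P)$ for $u\in\mathcal U$ and $P\in H$.

For the converse, $\mathrm{KL}(Q\|P)=\sup_f\{Qf-Pe^f+1\}$ over continuous $f$. The set $H$ is convex and weakly compact, so Sion's minimax theorem gives
$$\kappa_H(Q)=\sup_f\{Qf-\max_{P\in H}Pe^f+1\}\le\sup_f\{Qf-\log\max_{P\in H}Pe^f\}.$$
It therefore suffices to approximate $Q\log b$ for a continuous $b>0$ with $Pb\le1$ on $H$.

The polar of the cone $\{u-f:u\in\mathcal C,\ f\ge0\text{ continuous}\}$ consists of the nonnegative multiples of laws in $H$. By the bipolar theorem, $b-1$ lies in the uniform closure of this cone. For every small $\beta>0$, some $u\in\mathcal C$ thus satisfies $1+u\ge b-\beta>0$. Let $\beta\downarrow0$. □

### A.2 Proof of Theorem 4

We first show that, for every integer $n\ge1$,

$$\mathbb P\big(\exists t\in[n,2n]:(1-\varepsilon)^3S_t>x+2d_{8n}(\delta)/\varepsilon\big)\le2e^{-x}.\tag{5}$$

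By separability and monotone convergence, we may assume that $\mathcal U$ is finite.

**Shrinking.** Put $q=1-\varepsilon$ and $v(y)=(1+qy)^q-1$ for $y\ge-1$. Then $v\ge-1$ and $0\le v'\le\varepsilon^{-\varepsilon}\le2$. Concavity of the logarithm, used twice, gives
$$\log(1+qv(y))\ge q^3\log(1+y).$$

The function $q^2y-v(y)$ is convex, and both it and its derivative vanish at $0$. Its second derivative $q^3\varepsilon(1+qy)^{-1-\varepsilon}$ is at least $\varepsilon/32$ on $[-1,1]$. The function is therefore at least $\varepsilon\min(y^2,|y|)/64$. Since $Pu\le0$,
$$m_u:=-Pv(u)\ge\varepsilon W(u)/64 .$$

**Poisson time.** Let the draws arrive at the jump times $\Gamma_1<\Gamma_2<\cdots$ of an independent unit-rate Poisson clock. Let $\eta_r$ count the draws that have arrived by time $r$. Then
$$Y_r=\max_u\exp\{\eta_r\log(1+qv(u))+q(r-n/4)m_u\}$$
is a maximum of martingales, hence a submartingale.

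Apply Theorem 3 to the functions $v(u)$, with $\nu=8nP$, $\lambda=q$ and $c_u=\varepsilon nm_u/4$. By Jensen's inequality we may replace $\eta-\nu$ on its right side by $\zeta$. Given the points of $\eta+\eta'$, their signs are independent Rademacher variables. The contraction inequality, which permits arbitrary offsets (Meir & Zhang, 2003), then lets us replace $\zeta v(u)$ by $2\zeta u$. Hence
$$\log\mathbb EY_{8n}\le\frac q\varepsilon\,\mathbb E\max_u\Big\{2\zeta u-\frac{\varepsilon^2n}{256}W(u)\Big\}\le\frac2\varepsilon\, d_{8n}(\delta).$$

For each $t\in[n,2n]$, Markov's inequality gives $\mathbb P(\Gamma_t>8n)\le1/4$ and $\mathbb P(\Gamma_t<n/4)\le\mathbb P(\eta_{n/4}1\ge t)\le1/4$. Outside these two events, $\Gamma_t\le 8n$ and $\log Y_{\Gamma_t}\ge q^3S_t$.

The first index realizing the event in (5) is independent of the clock. The probability of that event is thus at most twice the probability that $\sup_{r\le8n}\log Y_r>x+2d_{8n}(\delta)/\varepsilon$. Doob's inequality proves (5).

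Finally, apply (5) with $n=2^j$ and $x=L+(1+\varepsilon)\log(j+1)+\log(3/\varepsilon)$ for $j\ge0$. The errors sum to at most $\frac23\varepsilon(1+1/\varepsilon)\alpha\le\alpha$. For $t\ge2^j$ we have $j+1\le\log_2(2t)$ and $8n\le 8t$. □

## B PROOF OF PROP. 6

### B.1 The witness cone

Let $\mathcal G$ be the set of measurable $G:[0,1]\to[0,1]$ with $\int T(G)\ge1-\tau$. Its members need not be monotone. Let $\mathcal C$ consist of the functions

$$u(x)=a-\int_0^1w(s)\mathbf 1\{x\le s\}\,ds,\qquad w\ge0\text{ bounded},\qquad a\le\int wG\ \text{ for all }G\in\mathcal G.\tag{6}$$

This is a convex cone of nondecreasing continuous functions. If $P\in H$, then $F_P\in\mathcal G$, so $Pu=a-\int wF_P\le0$.

If $P\notin H$, choose $\beta>0$ so small that $q=\max(F_P,\beta)$ satisfies $\int T(q)<1-\tau$. Put $w=T'(q)$ and $a=1-\tau-\int T(q)+\int wq$. Concavity of $T$ gives (6), and $Pu\ge1-\tau-\int T(q)>0$. Thus $\mathcal C$ defines $H$.

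For $u\in\mathcal U$ we have $|u|\le1$, so $\int w\le2$ and $W(u)=Pu^2-Pu$.

### B.2 A curvature bound

Let $\varphi$ be the normal density, $z=\Phi^{-1}(p)$ and $\gamma=e^{\rho^2/2-\rho}$. Then $T'(p)=e^{-\rho z-\rho^2/2}$ and $T''(p)=-\rho T'(p)/\varphi(z)$. We claim that

$$p(1-p)|T''(p)|\le3\,(T'(p)+\gamma),\qquad T'(p)\ge\gamma\ \text{ whenever }T(p)\le\Phi(1).\tag{7}$$

The second claim follows from $z+\rho\le1$. For the first, the Mills ratio gives $p(1-p)/\varphi(z)\le\min(1/|z|,\sqrt{\pi/2})$. If $z\le-\rho/2$, the left side is at most $2T'(p)$. Otherwise $T'(p)\le1$, and the left side is at most $\sqrt{\pi/2}\,\rho\le3\gamma$, because $\rho e^{\rho-\rho^2/2}<2.3$.

### B.3 Three events

Fix a boundary law $P$ and write $F=F_P$, so that $\int T(F)=1-\tau\le1/2$. Set $\theta=1/100$ and
$$\phi_s(x)=\mathbf 1\{x\le s\}-F(s),\qquad v(s)=F(s)(1-F(s)),\qquad\xi(s)=\frac{2\,\zeta\phi_s}{\delta n}.$$
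For a deterministic $M\ge1$, let $k=M/n$ and $J=\{s:v(s)\ge k\}$. Define
$$A(s)=T'(F(s))+\gamma,\qquad f=\int_JT'(F(s))\,\phi_s\,ds,\qquad\sigma^2=Pf^2 .$$
Consider the events

- (E1) $|\xi(s)|\le\theta(v(s)+k)$ for all $s$;
- (E2) $\int_JT'(F)\,\xi\ge-\theta\sigma\sqrt k$;
- (E3) $\int_JA\,\xi^2/v\le\theta^2k\int_JA$.

We show that each fails with probability at most $C(\delta)/M^2$.

**(E1).** Let $\lambda=\theta\delta/16$. Both processes $\exp\{\pm\lambda\zeta[0,s]-2\lambda^2nF(s)\}$ are supermartingales in $s$. By Ville's inequality, $|\zeta[0,s]|\le2\lambda nF(s)+\lambda M$ for all $s$, except with probability $2e^{-\lambda^2M}$. Using this at $s$ and at $1$ gives $|\zeta\phi_s|\le4\lambda nF(s)+2\lambda M$. The same argument from the right endpoint gives the bound with $1-F(s)$ in place of $F(s)$. Since $\min(F,1-F)\le2v$, (E1) follows.

**(E2) and (E3).** If $\|\phi\|_\infty^2\le nP\phi^2$, then
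$$\mathbb E(\zeta\phi)^4=2nP\phi^4+12(nP\phi^2)^2\le14(nP\phi^2)^2.\tag{8}$$

The function $f$ is monotone. It is constant on $[0,\inf J]$ and on $[\sup J,1]$, and each of these sets has probability at least $k$. Hence $\|f\|_\infty^2\le\sigma^2/k\le n\sigma^2$. The integral in (E2) equals $2\zeta f/(\delta n)$, so by (8) the event fails with probability at most $224/(\theta^4\delta^4M^2)$.

For $s\in J$, (8) applies to $\phi_s$ and gives $\mathbb E(\xi^2/v)^2\le224/(\delta^4n^2)$. Jensen's and Markov's inequalities give the same failure bound for (E3). If $J$ has length zero, both events hold trivially.

### B.4 Returning to the null

Put $h(s)=\theta\sqrt k\,P(f\phi_s)/\sigma$, with $h=0$ if $\sigma=0$. The covariances $P(\phi_s\phi_{s'})$ are nonnegative. Together with Cauchy–Schwarz, this gives
$$0\le h\le\theta\sqrt{kv},\qquad\int_JT'(F)\,h=\theta\sigma\sqrt k .$$
We claim that on (E1)–(E3) some $G\in\mathcal G$ satisfies

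$$G\le F+\xi+h+k.\tag{9}$$

Let $p_*=T^{-1}(3/4)\le3/4$. If $k>p_*$, take $G\equiv\frac23p_*$. Concavity gives $T(G)\ge1/2$, and (E1) makes the right side of (9) at least $(1-\theta)k\ge G$.

Now suppose that $k\le p_*$. Put $\Delta=\xi+h+\theta k$ on $J$ and $\Delta=0$ elsewhere. By (E1), $|\Delta|\le4\theta v$.

Fix $s\in J$ and let $p$ lie between $F$ and $F+\Delta$. Then $p(1-p)\ge0.96v$. By (7), $\log(T'+\gamma)$ varies by at most $1/8$ on this interval, so $|T''(p)|\le4A/v$. Taylor's theorem gives
$$T(F+\Delta)\ge T(F)+T'(F)\Delta-2A\Delta^2/v .$$
On $J$ we also have $\Delta^2/v\le3(\xi^2/v+2\theta^2k)$. Integrating and using (E2) and (E3),
$$\int T(F+\Delta)-\int T(F)\ \ge\ \theta k\int_JT'(F)-18\theta^2k\int_JA\ \ge\ -\theta k\gamma .$$

We recover this deficit on $[0,1/3]$. There $F\le p_*$, because $T(F)$ is nondecreasing with integral at most $1/2$. Take
$$G=F+\Delta+\tfrac k{20}\mathbf 1_{[0,1/3]}.$$
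On $[0,1/3]$ we have $G\le1.09p_*$, so $T(G)\le0.82<\Phi(1)$. By (7), the added term gains at least $\gamma k/60\ge\theta k\gamma$. Hence $G\in\mathcal G$.

Inequality (9) is immediate on $J$. Off $J$ it follows from $|\xi|\le2\theta k$ and $h\ge0$.

### B.5 Bounding the complexity

Let $M_*$ be the least $M\in\{1,2,4,\ldots\}$ for which (E1)–(E3) hold. By § B.3, $\mathbb EM_*$ is bounded in terms of $\delta$ alone. Use (9) with $M=M_*$.

For $u\in\mathcal U$ we have $u-Pu=-\int w(s)\phi_s\,ds$. Therefore $\int wh\le\sqrt{kPu^2}\le Pu^2+k/4$. Inserting (9) into (6) and using $\int w\le2$ gives
$$-\int w\xi\le W(u)+\tfrac94k .$$
Also $\zeta u=(Pu)\,\zeta1-\frac{\delta n}2\int w\xi$, and $|Pu|\le\min(1,W(u))$. Consequently, for all $u\in\mathcal U$ at once,
$$\zeta u-\delta nW(u)\le\Big(|\zeta1|-\frac{\delta n}2\Big)_++2\delta M_*\le\frac{(\zeta1)^2}{2\delta n}+2\delta M_* .$$
Taking expectations gives $d_n(\delta)\le1/\delta+2\delta\,\mathbb EM_*$. □

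## C PROOFS FOR PLUG-INS

We use two classical facts.

*Faces* (Abramson & Pitman, 2011). Consider the greatest convex minorant of an $n$-step random walk with i.i.d. continuous increments. The unordered collection of its face lengths and heights has the following law. The lengths are the cycle lengths of a uniform permutation of $n$ elements. Given the lengths, the heights are independent, and a face of length $j$ has the height of a $j$-step walk.

*Feller coupling* (Arratia et al., 1992). After one cycle is deleted, the numbers of $j$-cycles of a uniform permutation can be jointly dominated by independent Poisson$(1/j)$ variables.

### C.1 Proof of Theorem 7

**(i)** Write $X_i=q(1-U_i)$, where the $U_i$ are uniform and $q$ is the quantile function of $P$, with $q(0)=0$. Represent the order statistics as $U_{(i)}=\Gamma_i/\Gamma_{n+1}$, where $\Gamma$ is a walk with standard exponential increments.

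Let $b_1\le\cdots\le b_n$ be the slopes of the greatest convex minorant of $(\Gamma_i)_{0\le i\le n}$. Put mass $b_i/\Gamma_{n+1}$ at $U_{(i)}$ and the remaining mass at $1$. Since $b_1+\cdots+b_i\le\Gamma_i$, this law stochastically dominates the uniform law. Its image under $y\mapsto q(1-y)$ thus lies in ${\downarrow}P$.

Data processing and the inequality $n\log(y/n)\le y-n$ give
$$n\kappa_{{\downarrow}P}(\widehat P_n)\le\sum_i\log\frac{\Gamma_{n+1}}{nb_i}\le(\Gamma_{n+1}-\Gamma_n)+\sum_{\text{faces}}\Big\{j\log\frac jG+G-j\Big\},$$
where $j$ and $G$ denote the length and height of a face.

Fix $s\in(0,1)$ and put $a=1-s$. For $G\sim\mathrm{Gamma}(j)$, direct integration gives
$$m_j:=\mathbb Ee^{s\{j\log(j/G)+G-j\}}=\frac{R(aj)}{aR(j)}\ge1,\qquad R(y)=\Gamma(y+1)e^yy^{-y},$$
where $\Gamma(\cdot)$ is the gamma function. The digamma bound $\psi(y+1)\ge\log(y+\frac12)$ yields
$$(\log R)'(y)\ge\log\Big(1+\frac1{2y}\Big)\ge\frac1{2y+1/2}.$$
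Therefore
$$am_j\le\sqrt{1-\frac{4sj}{4j+1}}\le1-\frac{2sj}{4j+1},\qquad\text{so}\qquad m_j-1\le\frac sa\Big(\frac12+\frac1{8j}\Big).$$

By the two classical facts,
$$\log\mathbb Ee^{sn\kappa_{{\downarrow}P}(\widehat P_n)}\le\log\frac1a+\log\max_jm_j+\sum_{j\le n}\frac{m_j-1}j\le\frac sa\Big(1+\frac58+\frac{1+\log n}2+\frac{\pi^2}{48}\Big)\le\frac{s\,\ell_n}{1-s}.\tag{10}$$
Chernoff's bound with $s=\sqrt x/(\sqrt x+\sqrt{\ell_n})$ proves (i).

**(ii)** The functional $\kappa_{{\downarrow}P}$ is convex, so $\kappa_{{\downarrow}P}(\widehat P_t)$ is a reverse submartingale (Manole & Ramdas, 2023). By the maximal inequality and (10), the bound in (i) also holds for $\sup_{t\ge n}n\kappa_{{\downarrow}P}(\widehat P_t)$.

Apply it with $n_j=\lceil(1+\varepsilon)^j\rceil$ and $x=L+2\log(j+2)$ for $j\ge0$. The errors sum to less than α. For $j=\lfloor\log_{1+\varepsilon}t\rfloor$ we have $n_j\le t\le(1+\varepsilon)n_j$, which proves coverage.

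**(iii)** If $t<N$, then by monotonicity some $P'\in H$ has $t\,\mathrm{KL}(\widehat P_t\|P')<c(t)$. Hence $\sum_{i\le t}\log(1+u(X_i))<c(t)$, and Prop. 2 applies. For $y\ge1$,
$$\sqrt{\frac{c(y/g)}{1+\varepsilon}}\le\sqrt L+\sqrt{\tfrac12\log(1/g)}+O_\varepsilon\Big(\sqrt{1+\log y+\log\log(4/g)}\Big).$$
Solve $y\le c(y/g)+\log2$, using $\log y=o(y)$ and $\log\log(4/g)=o(\log(1/g))$. □

### C.2 Proof of Theorem 8

We construct a null that is independent of the data given $Q$, yet usually contains a posterior draw.

Choose $\beta\in(0,1)$ with $(1-\beta)^2>1-\varepsilon$. Put
$$\ell=\log n,\qquad k=\lfloor n/\ell^4\rfloor,\qquad m=n/k,\qquad\mu=(1-\beta)m,\qquad a=\ell^2 .$$
Draw $Q\sim\mathrm{Dirichlet}(a,\ldots,a)$ on the points $1/k,\ldots,1$. Let $c_j$ be the cell counts of $n$ draws from $Q$. Chernoff bounds show that $\max_j|kQ_j-1|$ and $\max_j|c_j/m-1|$ tend to zero in probability.

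**A posterior draw.** Let $G_1,\ldots,G_k$ be i.i.d. Gamma$(\mu)$, independent of $Q$ and the data. If every $c_j\ge\mu$, draw independent $G'_j\sim\mathrm{Gamma}(a+c_j-\mu)$ and put $P_j=(G_j+G'_j)/\Sigma$, where $\Sigma$ normalizes. Otherwise, which has vanishing probability, draw $P$ from the posterior directly.

In both cases $P$ has the posterior law given the data. Thus $P$ and the data have the same joint law as $Q$ and the data, and
$$\mathbb P(P\in\mathcal P_t\text{ for all }t\le n)\ge1-\alpha.\tag{11}$$

**The direction.** Put $Z_j=(\mu-G_j)/\sqrt\mu$. Let $y$ be the vector of slopes of the greatest convex minorant of the partial sums of $Z$, minus their mean $\bar Z$. Then $y$ is nondecreasing, $\sum_jy_j=0$, and
$$\langle y,Z\rangle=\|y\|^2=\sum_{\text{faces}}\frac{\text{height}^2}{\text{length}}-k\bar Z^2 .$$
In the face representation, the summands are conditionally independent with mean one and bounded variance. Their number is $(1+o_p(1))\log k$, and $k\bar Z^2=O_p(1)$. Hence $\|y\|^2=(1+o_p(1))\ell$.

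Let $w=y/\|y\|$, which depends only on $G$. Conditional variance bounds give
$$\langle w,G\rangle=-\sqrt\mu\,\|y\|,\qquad\langle w,G'\rangle=\langle w,c\rangle+O_p(\sqrt m)=n\langle w,Q\rangle+O_p(\sqrt m).$$
Moreover $\Sigma/n=1+O_p(a/m)$ and $n\langle w,Q\rangle=O_p(m/\sqrt a)$. It follows that
$$n\langle w,P-Q\rangle=-(1+o_p(1))\sqrt{\mu\ell}.\tag{12}$$

**The null.** Let $\Delta=(1-\beta)\sqrt{m\ell}/n$ and
$$u(j/k)=k\Delta\,(w_j-\langle w,Q\rangle+\Delta).$$
Extend $u$ by linear interpolation, and as a constant on $[0,1/k]$. By (12), $Pu\le0$ with probability tending to one.

Since $k\Delta\to0$, we have $\|u\|_\infty\to0$. Also $Qu=k\Delta^2$ and $Qu^2\le(1+o_p(1))k\Delta^2$. Thus
$$Q\log(1+u)\ge(1-o_p(1))\frac{k\Delta^2}2=(1-o_p(1))(1-\beta)^2\frac{\ell}{2n}.$$

By (11), $H=\{P':P'u\le0\}$ meets every $\mathcal P_t$ with $t\le n$, with probability at least $1-\alpha-o(1)$. Given $(Q,G)$, the null $H$ is fixed and the data are i.i.d. from $Q$. The bounds on $u$ and $g$ hold for a set of $(Q,G)$ of probability $1-o(1)$, so some pair in this set has conditional rejection probability at most $\alpha+o(1)$. None of the error terms depends on the confidence sequence. The last claim follows from $g\ge1/n$. □

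## D LIMITATIONS

The constants that our proof gives in Theorem 5 are too large for deployment, and we report no experiments. The thresholds in Theorem 7 are explicit and moderate. Our tests require i.i.d. scores and are not products of predictable bets, so we do not bound the cost of the particular past-only refitting rule of Anonymous (2027). Theorem 8 concerns a confidence sequence chosen before the certificate. It does not restrict one designed for a single certificate.
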